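# The cost of proposing only decomposable graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for decomposable graphical models that change one edge at a time can spend nearly all their effort proposing graphs that are not decomposable. One remedy is to draw directly from the changes that preserve decomposability. Another is to sample junction trees and correct for the number that represent each graph. We bound the cost of both, for graphs on $n$ vertices with cliques of size at most $\omega$.

The valid changes can be counted and drawn uniformly, and the junction tree correction computed, in time $O(\omega2^\omega\log n)$ per change. If $\omega\le c\log n$ for any fixed $c$, the valid changes can still be counted and drawn in amortized time $O(n^{1-\delta})$, where $\delta>0$ depends on $c$. Under the strong exponential time hypothesis no single $\delta$ serves for every $c$. Under the same hypothesis the junction tree correction is strictly harder, and the base 2 in our bound for it is optimal.

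## 1 Introduction

The simplest Markov chain Monte Carlo, or MCMC, scheme for decomposable graphs picks two vertices at random and proposes to connect or disconnect them (Giudici & Green 1999). Thomas & Green (2009a) point out that in large genetic problems only about one such proposal in $n$ is decomposable. They suggest running the chain on junction trees instead, and to make this possible they count the junction trees of a graph $G$. They give a quadratic time bound for this count, $\mu(G)$, and suggest that the ratio $\mu(G')/\mu(G)$ needed by a sampler might be cheaper to find. The sampler itself appears in Green & Thomas (2013). A second remedy is to enumerate the valid changes and choose among them (Thomas & Green 2009b). In either case the work done at each step replaces about $n$ wasted proposals, so we would like to know when it can be made much smaller than $n$.

Several methods follow a decomposable graph as its edges change. Ibarra (2008) tests and makes a given change in time $O(n)$. Deshpande, Garofalakis & Jordan (2001) list the valid connections, and Mezzini (2012) supports constant time tests, at a cost of $O(n^2)$ per change. Berry & Simonet (2016) compute, for a fixed graph, the union of all its junction trees, which describes the valid connections. For fixed $\omega$, the general dynamic tree decompositions of Korhonen (2025) offer another route to counting them. We know of no earlier sublinear bound for the junction tree ratio, nor for counting and drawing the valid changes when $\omega$ is an arbitrary multiple of $\log n$.

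We show that both remedies take time $O(\omega2^\omega\log n)$ per step, and that they part company as the cliques grow. Assuming the strong exponential time hypothesis, the junction tree ratio needs almost linear time once $\omega$ slightly exceeds $\log_2n$, even if an error of a factor of two is allowed. The valid changes, on the other hand, can be counted and drawn exactly in amortized time $O(n^{1-\delta})$ whenever $\omega=O(\log n)$. Under the same hypothesis, this range cannot be extended. All of our upper bounds are unconditional.

Section 2 expresses both counts in terms of one family of subgraphs, and Section 3 describes how these respond to the change of an edge. Sections 4 and 5 give the algorithms and Section 6 the lower bounds. Section 7 returns to MCMC. For fixed $\omega$, standard priors, and a likelihood that the deletion of an edge can raise by at most a bounded factor, it simulates a single edge sampler exactly in expected time $O(\log n)$ per accepted move.

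## 2 Definitions and preliminary results

A graph $G=(V,E)$ is *decomposable* if it has no chordless cycle of length four or more. A set of vertices, possibly empty, is *complete* if its members are pairwise adjacent, and a *clique* is a maximal complete set. A *junction tree* is a tree whose nodes are the cliques, in which the nodes containing any given vertex form a subtree. Links between disjoint cliques are allowed. We write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$, and $T+u$ for $T\cup\{u\}$.

**Definition 1** *A pair of vertices of a decomposable graph is* connectable *if it is not an edge and adding it leaves the graph decomposable. It is* disconnectable *if it is an edge and removing it leaves the graph decomposable. A pair of either kind is a* move*, and $\ell(G)$ is the number of moves of $G$.*

The following criteria are well known in various forms (Frydenberg & Lauritzen 1989, Giudici & Green 1999, Deshpande et al. 2001).

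**Lemma 2** *Let $u,v$ be distinct vertices of a decomposable graph $G$, and let $S=N(u)\cap N(v)$. If they are not adjacent, then $S$ is complete, and they are connectable if and only if they lie in different components of $G-S$. If they are adjacent, they are disconnectable if and only if $S$ is complete, that is, if and only if exactly one clique contains both.*

**Definition 3** *For a complete set $T$, let $L_T$ be the subgraph induced by the vertices outside $T$ that are adjacent to all of $T$. In particular $L_\emptyset=G$.*

Consider a shortest path in $G-T$ between two vertices of $L_T$. If some $t\in T$ were not adjacent to all of it, two successive neighbors of $t$ along the path would bound a chordless cycle through $t$ of length at least four. So the path lies in $L_T$, and we have the following.

**Lemma 4** *Two vertices of $L_T$ lie in the same component of $L_T$ if and only if they lie in the same component of $G-T$.*

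In particular, vertices in different components of $L_T$ have no common neighbor outside $T$. By Lemma 2, therefore, $x$ and $y$ are connectable exactly when they lie in different components of some $L_T$, and then $T=N(x)\cap N(y)$.

Junction trees can be counted from the same subgraphs. Let $T$ be complete but not a clique. In any junction tree, take the subtree of nodes containing $T$ and delete the links whose ends intersect in exactly $T$, leaving a forest $F_T$. Thomas & Green (2009a, Theorems 6 and 7) show that $\mu(G)$ is the product over $T$ of $t^{q-2}f_1\cdots f_q$, where $f_1,\dots,f_q$ are the sizes of the trees of $F_T$ and $t$ is their sum. The sets with $q\ge2$ are the *separators*, of which there are fewer than $n$. Every other factor is 1.

Now each clique $C\supset T$ has $C\setminus T$ inside one component of $L_T$. Nodes linked in $F_T$ share a vertex outside $T$, and so belong to the same component. Conversely, for each vertex $x$ of $L_T$ the cliques containing $T+x$ lie in one tree of $F_T$, and each edge of $L_T$ lies with $T$ in some clique. Hence the trees of $F_T$ correspond to the components of $L_T$. We obtain the following restatement of the enumerations of Thomas & Green (2009a, 2009b).

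**Theorem 5** *For each complete set $T$ that is not a clique, let $L_T$ have $q_T$ components. Let the $j$th have $a_{Tj}$ vertices and meet $f_{Tj}$ of the $t_T$ cliques that contain $T$. Then $G$ has*
$$\sum_T\sum_{i<j}a_{Ti}a_{Tj}\tag{1}$$
*connectable pairs, and*
$$\mu(G)=\prod_T\Big(t_T^{\,q_T-2}\prod_jf_{Tj}\Big).\tag{2}$$

Table 1 gives an example with 11 connectable pairs and 8 junction trees.

*Table 1: The calculations for the graph with cliques $\{1,2,3\}$, $\{2,3,4\}$, $\{3,5\}$, $\{5,6\}$ and $\{7\}$.*

| $T$ | Components of $L_T$ | $f_{Tj}$ | Term of (1) | Factor of (2) |
|---|---|---|---|---|
| $\emptyset$ | $\{1,\dots,6\},\{7\}$ | 4, 1 | 6 | 4 |
| $\{3\}$ | $\{1,2,4\},\{5\}$ | 2, 1 | 3 | 2 |
| $\{5\}$ | $\{3\},\{6\}$ | 1, 1 | 1 | 1 |
| $\{2,3\}$ | $\{1\},\{4\}$ | 1, 1 | 1 | 1 |

Throughout, $n=|V|$, $\log$ is to base 2, $\tilde O$ hides powers of $\log n$, and $\omega$ bounds the clique sizes of all graphs visited. Arithmetic on integers of $O(\log n)$ bits takes unit time, as does drawing one uniformly from a range.

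An *update* carries out a move $\{u,v\}$, which is supplied together with $S=N(u)\cap N(v)$. A junction tree sampler knows this set, and our methods return it with every move they draw. We always start from the graph with no edges. Any decomposable graph can be reached from there in $|E|\le(\omega-1)(n-1)$ updates, by taking the vertices in an order in which the earlier neighbors of each form a complete set.

## 3 The effect of a single move

Let $G^-$ and $G^+$ be decomposable graphs that differ only in that $G^+$ has the edge $uv$. The set $S=N(u)\cap N(v)$ is the same in both, and is complete.

A complete set containing both $u$ and $v$ lies within $S+u+v$. If a complete set $T$ contains neither, then $L_T$ contains both exactly when $T\subseteq S$. If $T+u$ is complete and does not contain $v$, then $v$ enters $L_{T+u}$ exactly when $T\subseteq S$. Finally, a clique of $G^-$ that is not maximal in $G^+$ must lie within $S+u+v$. Together with Lemma 2, these observations give a full list of changes.

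**Lemma 6** *In passing from $G^-$ to $G^+$, the following happen for each $T\subseteq S$.*

1. *$L_T$ gains the edge $uv$. This joins two components if $T=S$. Otherwise it forms a triangle with each vertex of $S\setminus T$.*
2. *$L_{T+u}$ gains the vertex $v$, whose neighbors there are the complete set $S\setminus T$. The same holds with $u$ and $v$ exchanged.*
3. *$T+u+v$ becomes complete, and $L_{T+u+v}$ is the complete graph on $S\setminus T$.*

*No other subgraph $L_T$ changes. The only new clique is $S+u+v$, and the only cliques lost are those of $S+u$ and $S+v$ that were cliques of $G^-$.*

So no component is split, and components merge only in $L_S$. The consequence for pairs away from the move is as follows.

**Corollary 7** *Let $A_u$ and $A_v$ be the components of $L_S$ that contain $u$ and $v$ in $G^-$. The pairs with one vertex in $A_u\setminus\{u\}$ and the other in $A_v\setminus\{v\}$ are connectable in $G^-$ and not in $G^+$. Any other pair disjoint from $\{u,v\}$ is connectable in both graphs or in neither.*

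## 4 Updating the counts when the cliques are small

We store no junction tree. Instead we keep a record for every complete set $T$, in a trie that finds it in time $O((|T|+1)\log n)$. The record holds a spanning forest of $L_T$. Each vertex $x$ of this forest carries a weight, the number of cliques $C\supset T$ for which $x$ is the least vertex of $C\setminus T$. The size of the $j$th tree is then $a_{Tj}$ and its total weight is $f_{Tj}$.

The forests are stored as Euler tour trees (Henzinger & King 1999). These allow us, in worst case time $O(\log n)$, to join two trees by an edge, cut an edge, change a weight, identify the tree containing a vertex, read its size and weight, or select its $i$th vertex.

We also keep three kinds of balanced search tree, each holding subtotals at its internal nodes.

- For each $T$, one lists the components of $L_T$, with subtotals of $1$, $a_{Tj}$, $a_{Tj}^2$ and $f_{Tj}$.
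- One lists the separators, weighted by their terms in (1). With $a_T=\sum_ja_{Tj}$, the term for $T$ is $(a_T^2-\sum_ja_{Tj}^2)/2$.
- One lists the disconnectable edges, which are those lying in exactly one clique.

The last two give $\ell(G)$. To draw a move we choose between them in proportion to their totals. A disconnectable edge $xy$ is then chosen uniformly, and its set $S$ is the vertex set of $L_{\{x,y\}}$. A connectable pair is chosen as follows.

1. Choose a separator $T$ in proportion to its weight.
2. Choose a component $i$ of $L_T$ in proportion to $a_Ta_{Ti}-a_{Ti}^2$, using the stored subtotals.
3. Choose a component $j\ne i$ in proportion to $a_{Tj}$.
4. Choose a vertex uniformly from each of the two components.

Each pair counted in (1) is equally likely, and each step takes time $O(\log n)$.

The usual difficulty in maintaining a spanning forest is to find a replacement for a deleted edge, but here Lemma 6 supplies one. To disconnect $u$ and $v$, we do the following for each $T\subseteq S$.

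1. If $uv$ is in the forest of $L_T$, cut it. If we have done so and $T\ne S$, take any $w\in S\setminus T$. It lies in one of the two resulting trees, and we join it to whichever of $u,v$ lies in the other.
2. Remove $v$ from the forest of $L_{T+u}$. Its former neighbors in the forest are now in distinct trees, and lie in the complete set $S\setminus T$, so we join them in a path. Treat $u$ in $L_{T+v}$ likewise.
3. Discard the record for $T+u+v$.

To connect $u$ and $v$, we add $uv$ to the forest of $L_S$. Then, for each $T\subseteq S$, we add $v$ to the forest of $L_{T+u}$ and $u$ to that of $L_{T+v}$, attaching each to a vertex of $S\setminus T$ if there is one. We also create the record for $T+u+v$, with a path on $S\setminus T$ as its forest.

In either direction at most three cliques appear or disappear, all within $S+u+v$. We can tell which, since $S+u$ is a clique of $G^-$ exactly when $L_{S+u}$ is empty there, and likewise for $v$. Each such clique changes one weight in the record of each of its proper subsets. Writing $s=|S|$, we have therefore touched only the $2^{s+2}$ records for subsets of $S+u+v$, each with $O(s+1)$ forest operations. Only these sets need new entries in the lists of separators and disconnectable edges.

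Within each of these records, only components meeting $S+u+v$ have changed. There are at most two of them, because $S+u$ and $S+v$ are complete. All other terms of (2) cancel from the ratio of junction tree counts, and we have proved the following.

**Theorem 8** *After set-up time $O(n\log n)$, an update with $|S|=s$ can be made in worst case time*
$$O\big((s+1)2^s\log n\big)=O(\omega2^\omega\log n).$$
*It returns $\ell(G')$ for the new graph $G'$, and the exact ratio $\mu(G')/\mu(G)$ as a product of $O(2^s)$ integer powers of integers not exceeding $n$. A uniformly random move can be drawn in time $O(\omega+\log n)$.*

## 5 Drawing a move when the cliques have logarithmic size

Theorem 8 gives no sublinear bound once $\omega$ reaches $\log n$. In this section we fix any $c\ge1$ and suppose only that $\omega\le c\log n$. Constants may depend on $c$.

We call $x$ a *partner* of $y$ if the two are connectable. By Corollary 7, a move changes the connectable pairs only through the partners of its two ends and one product set. We shall divide $V$ into slightly fewer than $\sqrt n$ groups and maintain the number of connectable pairs between each two groups. The main task is to count the partners of a vertex in a group without looking at all of the group.

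### 5.1 Counting vectors that match a pattern

A *pattern* prescribes the values of some of the coordinates of a binary vector. The next lemma is a deterministic binary version of a theorem of Chan (2019). Our proof uses the density restoring partition of Göös, Pitassi & Watson (2020).

**Lemma 9** *For each $a\ge1$ there is an $\eta\in(0,1/20]$ with the following property. A list of $p\le n$ binary vectors of length at most $a\log n$ can be made into a table in time $\tilde O(pn^{1/10})$, from which the number matching any pattern can be found in time $\tilde O(n^{1/20}+pn^{-\eta})$.*

To see this, pad the vectors to length $d=\lfloor a\log n\rfloor$ and let $k=\lceil\rho\log n\rceil$. There are at most $(ed/k)^k$ sets of at most $k$ coordinates, and we choose the constant $\rho\in(0,1)$ small enough that this is $O(n^{1/20})$. Put $\eta=\rho/(20a)$.

We split the list into cells. To form a cell, start with all the unassigned vectors and call every coordinate free. If more than a fraction $n^{-\eta}$ of the current vectors agree on some $k$ free coordinates, keep only those vectors and call those coordinates fixed. Repeat this for as long as possible. There are at most $d/k\le a/\rho$ repetitions, so the cell receives at least a fraction $n^{-\eta a/\rho}=n^{-1/20}$ of the unassigned vectors. Hence there are $\tilde O(n^{1/20})$ cells, and each is found in time $\tilde O(pn^{1/20})$. For each cell, and each set of at most $k$ of its free coordinates, we store the cell sorted on those coordinates.

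Given a pattern, we skip the cells whose fixed coordinates contradict it. In any other cell, if the pattern prescribes at most $k$ free coordinates, binary search gives the count. If it prescribes more, we select $k$ of them and examine the vectors that match on those. By construction these are at most a fraction $n^{-\eta}$ of the cell. This proves the lemma.

From now on $\eta$ is the value given by $a=7c$. We partition $V$ permanently into groups $V_1,\dots,V_g$, each of size at most $h$, where
$$h=\lceil n^{1/2+\eta/4}\rceil,\qquad g=\lceil n/h\rceil .$$

### 5.2 Counting the partners of a vertex

Fix a vertex $y$. Let $G_y$ be $G$ with $y$ and its neighbors removed, and let $D(x)$ be the component of $G_y$ containing $x$. The set $N(D(x))$ lies within $N(y)$. It is complete, since two nonadjacent members would form a chordless cycle with $y$ and a shortest path through $D(x)$.

If $x$ is adjacent to all of $N(D(x))$, then this set is $N(x)\cap N(y)$ and separates $x$ from $y$. If $x$ is not adjacent to some $w\in N(D(x))$, then a path through $D(x)$ to $w$ and on to $y$ avoids $N(x)\cap N(y)$. Lemma 2 now gives a criterion that goes back to Arikati & Pandu Rangan (1991).

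**Lemma 10** *The partners of $y$ are the vertices $x$ of $G_y$ for which $N(D(x))\subseteq N(x)$. Moreover $|N(D(x))|<\omega$ for every vertex $x$ of $G_y$.*

We work in periods of $K=\lceil n^{3/20}\rceil$ updates. Let $G_0$ be the graph at the start of a period. We find a junction tree of $G_0$ (Tarjan & Yannakakis 1984) and balance it by the method of Bodlaender & Hagerup (1998). In time $\tilde O(n)$ this gives a rooted binary tree with $O(n)$ nodes and depth $O(\log n)$, whose nodes are sets of at most $3\omega$ vertices. Every edge of $G_0$ lies within a node, and the nodes containing any vertex form a nonempty subtree.

The *home* of a vertex is the highest node containing it. The *region* of a node is the set $A$ of vertices whose homes are at or below that node. Its boundary $\partial A$, meaning $N(A)$ in $G_0$, lies within the node, so $|\partial A|\le3\omega$. The homes of the boundary vertices are ancestors of the node. Each vertex belongs to $O(\log n)$ regions.

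For every region $A$ and every $z\in\partial A\cup\{*\}$ we compute the following in $G_0$. Put $A_z=A\setminus N(z)$, with $A_*=A$. For $x\in A_z$, let $C(x)$ be its component in the subgraph induced by $A_z$, and call $N(C(x))\cap\partial A$ the *signature* of $x$.

For $b\in\partial A$ with $b\ne z$, let $U_b$ be the set of vertices of $A_z$ whose signatures contain $b$. Let $M_b$ be the set of vertices outside $U_b+b$ that are joined to $U_b+b$ by an edge with at least one end in $A$. Any vertex of $A_z$ adjacent to $U_b+b$ is itself in $U_b$, so
$$M_b\subseteq\partial A\cup(A\setminus A_z).\tag{3}$$

We then use Lemma 9 to build tables of two kinds, separately for the vertices of each group.

- The *inner table* holds those $x\in A_z$ for which $N(C(x))\subseteq N(x)$. Each is represented by the indicator vector of its signature.
- For each $b$ with $|M_b|\le4\omega$, the *table at $b$* holds the vertices $x\in U_b$. Each is represented by the indicator of its signature, followed by the indicator of $N(x)\cap M_b$ as a subset of $M_b$.

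The vectors have length at most $7\omega$, and empty tables are not stored. Each vertex and edge of $G_0$ is handled $\tilde O(1)$ times, and there are $\tilde O(n)$ edges. So the whole preparation takes time $\tilde O(n^{11/10})$.

Now suppose that, during the period, we want the partners of $y$ in the current graph $G$. Mark the home of $y$, the homes of the ends of all moves of this period including any now in progress, and all their ancestors. The *core* is the set of $\tilde O(K)$ vertices whose homes are marked. The other vertices are partitioned by the regions of the unmarked children of marked nodes, and we call these $\tilde O(K)$ regions *active*.

The boundary of an active region $A$ lies in the core, and the edges meeting $A$ are the same in $G$ as in $G_0$. For each active $A$ we take $z=y$ if $y\in\partial A$, and $z=*$ otherwise. In both cases $A_z$ is the part of $A$ that lies in $G_y$. If $b\in\partial A$ is a vertex of $G_y$, then $U_b+b\subseteq D(b)$, so $M_b\cap A\subseteq N(D(b))$. By (3) and Lemma 10, $|M_b|\le4\omega$, and so the table at $b$ has been built.

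We first find the components of $G_y$ that meet the core. A path in $G_y$ that leaves the core at $b$ and returns at $b'\ne b$ stays in one active region meanwhile, and there $b'\in M_b$. Conversely, if $b'\in M_b$ is a core vertex of $G_y$, there is such a path. It is therefore enough to search the graph on the core vertices of $G_y$ in which $b$ and $b'$ are joined if they are adjacent in $G$, or if $b'\in M_b$ for some active region.

Each component $D$ so found consists of its core vertices $b$ and their sets $U_b$. Hence $N(D)$ consists of the neighbors of $y$ that either lie in one of the corresponding sets $M_b$, or are core vertices adjacent to one of these $b$. All this takes time $\tilde O(K^2)$, and Lemma 10 then identifies the partners of $y$ in the core.

A vertex $x\in A_z$ of an active region falls under exactly one of the following cases.

1. Its signature lies within $N(y)$. Then $D(x)=C(x)$, so $x$ is a partner exactly when it is in the inner table. We count these partners by prescribing zeros at $\partial A\setminus N(y)$.
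2. Its signature has a least member $b$ outside $N(y)$. Then $b\ne y$, $x\in U_b$ and $D(x)=D(b)$. Every common neighbor of $x$ and $y$ lies in $M_b$, so no such $x$ is a partner unless $N(D(b))\subseteq M_b$. If this holds, we count the partners in the table at $b$. We prescribe zeros in the signature at the members of $\partial A\setminus N(y)$ less than $b$, and ones in the second part of the vector at $N(D(b))$.

For one group we consult $\tilde O(K)$ tables, whose total size is $\tilde O(h)$. The time taken is
$$\tilde O(K^2+Kn^{1/20}+hn^{-\eta})=\tilde O(hn^{-\eta}).$$
If instead we scan these tables, we obtain the partners themselves, together with the sets $N(D(x))=N(x)\cap N(y)$. We summarize as follows.

**Lemma 11** *The partners of a vertex $y$ in a given group can be counted in time $\tilde O(hn^{-\eta})$, with a subtotal for each component of $G_y$ that meets the core. They can be listed in time $\tilde O(h)$.*

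### 5.3 Counting and drawing the moves

Let $P_{ij}$ be the number of ordered connectable pairs in $V_i\times V_j$. These numbers are immediate for the graph with no edges, and they are carried over from one period to the next.

To make a move $\{u,v\}$, we count the partners of $u$ and of $v$ in every group, in both $G^-$ and $G^+$. This gives the change in $P$ due to pairs meeting $\{u,v\}$, where we take care to include the pair $\{u,v\}$ itself only once in each order.

By Corollary 7, the remaining change is determined by the numbers $|A_u\cap V_i|$ and $|A_v\cap V_i|$, and we already have these. To see this, take $y=v$ in $G^-$. The component of $u$ in $G^--S$ contains neither $v$ nor any neighbor of $v$. It is therefore $D(u)$, and $N(D(u))=S$. By Lemmas 4 and 10, $A_u$ is the set of partners of $v$ in $D(u)$, and Lemma 11 gives this subtotal. The same applies to $A_v$. So $P$ is updated in time $\tilde O(ghn^{-\eta}+g^2)=\tilde O(n^{1-\eta/2})$.

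A connectable pair is drawn as follows.

1. Choose $(i,j)$ in proportion to $P_{ij}$.
2. Count the partners in $V_j$ of each $y\in V_i$, and choose $y$ in proportion to its count.
3. List the partners of $y$ in $V_j$ and choose one uniformly.

The result is exactly uniform, and the time is $\tilde O(g^2+h^2n^{-\eta})=\tilde O(n^{1-\eta/2})$.

Disconnections are easier. We store the set of common neighbors of the ends of each edge, and keep a list of the edges for which that set is complete. By Lemma 6 only edges within $S+u+v$ need attention after a move. Each is retested in time $\tilde O(1)$, since a set of more than $\omega$ vertices cannot be complete. As before, a draw chooses between connection and disconnection in proportion to their numbers.

Finally, the preparation for each period costs $\tilde O(n^{11/10}/K)=\tilde O(n^{19/20})$ per update. Taking $\delta=\eta/3$ to absorb the logarithms, we have our main algorithmic result.

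**Theorem 12** *For every $c$ there is a $\delta>0$ such that the following holds for graphs with $\omega\le c\log n$. After set-up time $\tilde O(n^{11/10})$, the number $\ell(G)$ can be maintained deterministically in amortized time $O(n^{1-\delta})$ per update, and an exactly uniform move can be drawn in time $O(n^{1-\delta})$.*

## 6 Computational complexity

The *strong exponential time hypothesis*, or SETH, says that for every $\varepsilon>0$ there is a $k$ for which the satisfiability of $k$-CNF formulas on $R$ variables cannot be decided in time $O(2^{(1-\varepsilon)R})$ (Impagliazzo & Paturi 2001). We take it, as is usual, to cover randomized algorithms with bounded error.

Both of our reductions use graphs made of a complete set $H$ and pairwise nonadjacent *satellites* whose neighbors lie in $H$. Every such graph is decomposable, so the neighborhood of a satellite can be changed at will in at most $|H|$ updates. By Lemma 2, two satellites are connectable exactly when the neighborhood of one contains that of the other.

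The first result shows that the range of Theorem 12 cannot be extended. Leitert (2021) uses set containment in a similar way for the union of the join trees of an acyclic hypergraph.

**Theorem 13** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $c$ such that no algorithm for graphs with $\omega\le c\log n$, with set-up time $O(n^{2-\varepsilon})$ and amortized time $O(n^{1-\varepsilon})$ per update or draw, can do either of the following:*

1. *maintain $\ell(G)$;*
2. *make draws in which every move has probability at least $n^{-\varepsilon/2}/\ell(G)$, given the previous draws.*

We use a consequence of SETH due to Williams (2005), which rests on the sparsification lemma of Impagliazzo, Paturi & Zane (2001). There is a $c_0$, depending on $\varepsilon$, for which the following problem cannot be solved in time $O(p^{2-\varepsilon/3})$. We are given two families of $p$ subsets of a set of size at most $c_0\log p$, and must decide whether some member of the first is contained in some member of the second.

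Let $H$ consist of the underlying set and two new sets $I$ and $I'$, each of size $2\lceil\log p\rceil$. To each member of the first family add its own subset of $I$ of size $|I|/2$. To each member of the second add all of $I$, and its own subset of $I'$ of size $|I'|/2$. The containments that we seek are preserved, and there are now no others. Make each of the $2p$ sets the neighborhood of a satellite. This graph has $n=\Theta(p)$ and $\omega=O(\log n)$, and is built in $O(n\log n)$ updates.

Only $O(n\log n)$ moves involve a vertex of $H$. They are all the pairs of a satellite and a vertex of $H$, and some edges within $H$, so they can be counted directly in time $\tilde O(n)$. The other moves are the containments. Hence $\ell(G)$ solves the problem. Alternatively, if a containment exists, $O(n^{1+\varepsilon/2}\log n)$ draws reveal one with probability at least $2/3$. Either way the total time is $\tilde O(p^{2-\varepsilon/2})$, a contradiction.

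For the junction tree ratio the barrier comes sooner, and it does not depend on asking for great accuracy.

**Theorem 14** *Assume SETH, and let $\varepsilon\in(0,1)$. No algorithm with polynomial set-up time and amortized update time $O(n^{1-\varepsilon})$ reports $\mu(G')/\mu(G)$ to within a factor of two at each update, even for graphs with $\omega\le(1+\varepsilon)\log n$.*

Suppose that there is one, with set-up time $O(n^\beta)$ where $\beta\ge2$. Take a $k$-CNF formula on $R$ variables, where $R$ is large. Following Abboud & Vassilevska Williams (2014), we store all assignments to some of the variables in the graph, and run through the assignments to the others by updates.

The *stored* variables are $R_1=\lfloor R/(4\beta)\rfloor$ of the given ones, together with $w+O(1)$ dummy variables that occur in no clause, where $w=\lceil\varepsilon R_1/4\rceil$. We use at least $w$ dummies, and enough to divide the stored variables into blocks of a constant length $l$. Put $W=2^w$. The stored variables have $p=\Theta(2^{R_1}W)$ assignments.

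Give each block $l'=\lfloor(1+\varepsilon/2)l\rfloor$ vertices, and code its $2^l$ assignments by distinct subsets of these of size $\lfloor l'/2\rfloor$. This is possible if $l$ is large enough in terms of $\varepsilon$. Let $Q$ be the set of all these vertices, and let $H$ consist of $Q$ and one more vertex. All satellites will have their neighborhoods in $Q$.

For $T\subseteq Q$, let $m_T$ be the number of satellites with neighborhood $T$. Let $f_T$ be one more than the number whose neighborhoods strictly contain $T$. Then $L_T$ consists of $m_T$ isolated satellites and one other component, which meets $f_T$ of the cliques containing $T$. For complete sets not contained in $Q$, the graph $L_T$ is complete or empty. So (2) becomes
$$\mu=\prod_{T\subseteq Q}(m_T+f_T)^{m_T-1}f_T,\tag{4}$$
in which the factor is 1 whenever $m_T=0$.

There are three kinds of satellite.

- For each assignment $\alpha$ to the stored variables, one satellite has neighborhood $T_\alpha$, the union of the codes of its blocks. The sets $T_\alpha$ are distinct and of equal size.
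- For each clause, consider the at most $k$ blocks containing its stored variables. For each assignment to these blocks that makes none of its literals true, form a *box*: the union of the codes of that assignment and all the vertices of the other blocks. A box contains $T_\alpha$ exactly when $\alpha$ extends its assignment. The containment is then strict, as there are more than $k$ blocks. Each box has $W$ satellites, which have the box as their neighborhood when it is *on* and are isolated when it is *off*.
- There are $r=\lceil8/\varepsilon\rceil$ *probes*, normally isolated. Note that $W^r\ge p$.

The number of boxes is polynomial in $R$, so $n=\Theta(p)$. Also $\omega\le|Q|+1\le(1+\varepsilon)\log n$.

For each assignment $\sigma$ to the other $R-R_1$ variables, we switch on just the boxes of the clauses that $\sigma$ does not satisfy. Let $d_\alpha$ be the number of boxes that are on and contain $T_\alpha$. Then $d_\alpha=0$ exactly when $\alpha$ and $\sigma$ together satisfy the formula. Because of the dummy variables, this holds either for no $\alpha$ or for at least $W$ of them.

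To tell these cases apart, we attach the probes in turn to all of $Q$, and afterwards detach them. Let $G_j$ be the graph with $j$ probes attached. The reported ratios give the $r$th difference
$$\Delta=\sum_{j=0}^r(-1)^{r-j}\binom rj\ln\mu(G_j)$$
with an additive error of $O(R)$, since the coefficients sum to zero and only $O(R)$ updates separate $G_0$ from $G_r$.

In $G_j$, the factor of (4) for $T_\alpha$ is $1+j+Wd_\alpha$. The only other factors that can differ from 1 belong to $\emptyset$, $Q$ and the boxes. From $G_j$ to $G_{j+1}$, each of $m_T$ and $f_T$ changes by at most one, so the logarithm of each such factor changes by $O(\log n)$. Their total contribution to $\Delta$ is therefore bounded by a polynomial in $R$.

By the mean value theorem for differences, the sets $T_\alpha$ contribute
$$(-1)^{r-1}(r-1)!\sum_\alpha\xi_\alpha^{-r},\qquad\text{where}\quad 1+Wd_\alpha\le\xi_\alpha\le1+r+Wd_\alpha .$$
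If every $d_\alpha$ is positive, the sum is at most $pW^{-r}\le1$. Otherwise it is at least $W(r+1)^{-r}$, which is exponential in $R$. Our estimate of $\Delta$ thus decides whether $\sigma$ extends to a satisfying assignment.

The set-up and the construction of the initial graph take time $O(2^{R/2})$. Each $\sigma$ needs $WR^{O(1)}$ updates, so the rest takes time
$$2^{R-R_1}\,W\,p^{1-\varepsilon}R^{O(1)}\le2^{R-\varepsilon R_1}\,W^2R^{O(1)}\le2^{(1-\varepsilon/(8\beta))R}R^{O(1)}.$$
The saving in the exponent does not depend on $k$, which contradicts SETH and proves the theorem. The updates do not depend on the reports, so the argument also covers algorithms whose reports are each correct with probability $2/3$: we take medians over $O(R)$ independent copies.

An update time of $2^{(1-3\varepsilon)\omega}n^{o(1)}$, with $\varepsilon<1/3$, would be $O(n^{1-\varepsilon})$ on the graphs of Theorem 14. So under SETH the base 2 in Theorem 8 is optimal for the junction tree ratio. Theorems 12 and 14 also separate the two remedies. When $\omega\le2\log n$, for example, a uniform move can be drawn in polynomially less than linear time, whereas under SETH the junction tree correction cannot even be approximated in such time.

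## 7 MCMC samplers without wasted proposals

Let $\omega\ge2$, and let $\pi$ be a positive distribution on the decomposable graphs with cliques of size at most $\omega$. In the notation of Section 3, suppose that
$$\frac{\pi(G^+)}{\pi(G^-)}=\theta(S)\,\lambda(u,v,S),\qquad\lambda\ge1/B,\tag{5}$$
for some $B\ge1$. We set $\theta(S)=0$ when $|S|>\omega-2$.

We have in mind that $\theta$ is the prior ratio and $\lambda$ the ratio of marginal likelihoods. The first is constant on the permitted sets $S$ for the uniform prior and for priors that penalize each edge equally. The second has the stated form under the usual conjugate hyper Markov priors (Dawid & Lauritzen 1993).

The bound in (5) is one sided, and does not limit the evidence in favor of an edge. For example, fix $\omega$, and take discrete variables with boundedly many levels and hyper Dirichlet parameters bounded above and away from zero. By Stirling's formula, the marginal likelihood of any set of at most $\omega$ variables is within a factor polynomial in the sample size of its maximized likelihood. Adding an edge cannot lower the maximized likelihood. So $B$ can be taken polynomial in the sample size, whatever the data and however large $n$ may be.

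Consider the chain that picks a pair uniformly and, if it is a move, accepts it with probability
$$\min(1,\theta)\min(1,\lambda)\qquad\text{or}\qquad\min(1,1/\theta)\min(1,1/\lambda),$$
for a connection or a disconnection respectively. It is reversible with respect to $\pi$. Green & Thomas (2013) discuss acceptance probabilities factored in this way. If we put the whole ratio into $\lambda$, so that $\theta=1$ on the permitted sets, it is the ordinary Metropolis sampler.

In equilibrium, connections and disconnections are accepted equally often, and a disconnection requires that an edge be picked. The proportion of steps that change the graph is therefore at most
$$2(\omega-1)(n-1)\Big/\binom n2<\frac{4\omega}{n}.$$

Idle steps can be skipped in the manner of Bortz, Kalos & Lebowitz (1975). In the method of Section 4, multiply the weight of each separator $T$ by $\min(1,\theta(T))$, and weight each disconnectable edge by its full acceptance probability. By Lemma 6, an update changes these weights only for subsets of $S+u+v$.

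Let $Z$ be the total weight. One step of the chain can then be described as follows. With probability $Z/\binom n2$ we draw a move in proportion to its weight, and otherwise we do nothing. A disconnection so drawn is always accepted. A connection is accepted with probability $\min(1,\lambda)\ge1/B$. The number of steps up to the next draw is geometric and can be generated at once, and the expected number of draws per accepted move is at most $B$. Counting real arithmetic and the generation of uniform and geometric variables as single operations, we obtain the following.

**Theorem 15** *Assume (5). Once the starting graph has been loaded, the successive graphs visited by the chain and their holding times can be generated with their exact joint distribution. The expected cost per accepted move is $O((B+2^\omega)\,\omega\log n)$ operations and $O(B+2^\omega)$ evaluations of $\theta$ and $\lambda$. Run step by step, the same chain takes more than $n/(4\omega)$ steps per accepted move in the long run.*

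For fixed $\omega$ and $B$ the saving is a factor of order at least $n/\log n$. Since the law of the chain is unchanged, its mixing properties are neither better nor worse, and we make no claim about them. The method of Section 4 uses only balanced trees, and its cost depends on the size of the set $S$ involved in the move and not on the largest clique. The exponent $\delta$ in Theorem 12 is small, and the value of that result lies in showing for which clique sizes a polynomial saving is possible.
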